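# Sparseness, Stability, and Generalization in Kernel Regression: A Sharp Trade-Off

Claude

*Autonomous unpublished manuscript*

**Kernel ridge regression is stable and minimax optimal, but it keeps every observation. Feng, Lv, Hang, and Suykens (2016) argued that discarding observations is compatible with stability, leaving open how many can be discarded. This letter determines that number, up to logarithmic factors, in the worst case over positive semidefinite kernels with given eigenvalue decay and regularity. There are three contributions. First, we show that every kernel machine that is stable in the kernel norm can be compressed while its worst-case stability changes only by a constant factor. Second, we prove a matching lower bound for all algorithms. At the minimax rate, maximal compression degrades the best stability coefficient to its square root. Retaining the best coefficient raises the number of support vectors polynomially, for instance from $m^{1/2}$ to $m^{3/4}$ for $m$ observations without a capacity assumption. Finally, we show that in the latter case an explicit elastic net attains the bound.**

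## 1 Introduction

A kernel machine trained on $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ predicts with an expansion

$$f=\sum_{i=1}^m\alpha_i\mathcal K(x_i,\cdot).$$

The observations with $\alpha_i\ne0$ are its support vectors. One would like the machine to be accurate, to have few support vectors, and to react little when one observation is replaced.

We study these requirements in least squares regression. The observations are drawn independently from an unknown distribution $\rho$ on $\mathcal X\times\mathcal Y$, and the target is $f_\rho(x)=\mathbb E(y\mid x)$.

Xu, Caramanis, and Mannor (2012) showed that algorithms that eliminate redundant features cannot be uniformly stable. Feng et al. (2016) pointed out that selecting observations is a different matter. Their example was the kernelized elastic net,

$$\text{(KENReg)}\qquad \min_{\alpha\in\mathbb R^m}\ \frac1m\|\mathbf y-\mathcal K\alpha\|_2^2+\lambda_1\|\alpha\|_1+\lambda_2\|\alpha\|_2^2,$$

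which is stable and can have vanishing coefficients. They proved support recovery under an irrepresentable condition, but gave no general bound on the number of support vectors. Indeed, if the Gram matrix is permutation invariant and the labels agree, strict convexity forces all $m$ coefficients to be equal.

Much is known when one requirement is dropped. Without stability, Nyström methods attain the minimax rate with roughly as many centers as the effective dimension (Bach, 2013; Alaoui & Mahoney, 2015; Rudi, Camoriano, & Rosasco, 2015). Cotter, Shalev-Shwartz, and Srebro (2013) found optimally sparse support vector classifiers. Without a limit on the observations kept, the statistical price of stability was studied by Chen, Jin, and Yu (2018) and by Chakraborty, Luo, and Barber (2026), whose results cover sparse means and nonparametric regression. Fault-tolerant coresets (Prabhu, Schwiegelshohn, & Shyam, 2026) remain accurate when entries are corrupted after compression, which is a different guarantee from stability. To our knowledge, the three requirements have not been quantified together for kernel expansions.

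**1.1 Objectives of the Letter.** Our main objective is to find the least number of support vectors compatible with a prescribed error and a prescribed uniform stability. For the upper bound, we need a way to compress a kernel expansion that preserves stability on every sample. For the lower bound, we need an argument that applies however the support vectors are chosen. We also ask whether an elastic net can reach the limit.

Section 2 states the main results. Section 3 constructs the compression, and section 4 proves the lower bounds. Section 5 discusses consequences, and section 6 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries and Main Results

**2.1 Difficulties in the Analysis and Proposed Method.** Suppose that $s$ support vectors share a total coefficient mass $G$. Losing one moves the predictor by about $G/s$, unless the others compensate. When the eigenvalues decay like $j^{-b}$, compensation can reduce this change to about $Gs^{-(b+1)/2}$ on a typical sample. Uniform stability, however, also concerns samples built to defeat the sampling rule.

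We subtract from a stable dense predictor a remainder that makes it sparse. Typically, deleting any $k$ observations changes this remainder by an amount proportional to $\sqrt k$. The square root of the Hamming distance is a Hilbert space metric, so Kirszbraun's theorem extends the remainder stably to all samples. Extension from typical data is an idea from differential privacy (Blocki, Blum, Datta, & Sheffet, 2013; Kasiviswanathan, Nissim, Raskhodnikova, & Smith, 2013). The main work here is to obtain the $\sqrt k$ bound for all sets of observations simultaneously.

**2.2 Notation and the Instrumental Estimator.** Let $\mathcal K$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. Write $\mathcal K_x=\mathcal K(x,\cdot)$ and

$$\Sigma=\mathbb E\,\mathcal K_x\otimes\mathcal K_x,\qquad \Sigma_{\mathbf x}=\frac1m\sum_{i=1}^m\mathcal K_{x_i}\otimes\mathcal K_{x_i},\qquad \mathcal N_{\mathbf x}(\mu)=\operatorname{tr}\Sigma_{\mathbf x}(\Sigma_{\mathbf x}+\mu)^{-1}.$$

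For a positive operator $A$, put $\|f\|_A^2=\langle f,Af\rangle$. The error of $f$ is its excess risk $\|f-f_\rho\|_\Sigma^2$. Two samples are neighbors if they differ in one observation. The dense estimator that we compress is

$$g_{\mathbf z}=\arg\min_{\|g\|\le1}\ \frac1m\sum_{i=1}^m(g(x_i)-y_i)^2+\lambda\|g\|^2.\tag{2.1}$$

**Definition 1.** *An algorithm maps a sample $\mathbf z$ and an independent random seed $\omega$ measurably to $f_{\mathbf z,\omega}\in\mathcal H$. It is uniformly $\beta$-stable if, for every $\omega$, all neighbors $\mathbf z,\mathbf z'$, and all $(x,y)\in\mathcal X\times\mathcal Y$,*

$$\big|(f_{\mathbf z,\omega}(x)-y)^2-(f_{\mathbf z',\omega}(x)-y)^2\big|\le\beta.$$

*Its output has at most $s$ support vectors if it is a linear combination of at most $s$ of $\mathcal K_{x_1},\dots,\mathcal K_{x_m}$.*

Thus every seed must give a deterministic algorithm that is stable in the sense used by Feng et al. (2016), which goes back to Bousquet and Elisseeff (2002).

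**2.3 Assumptions and the Trade-Off.** Fix $b\ge1$ and $1/2\le r\le1$.

**Assumption 1** (Boundedness Assumption). $\mathcal Y=[-1,1]$, and $\mathcal K(x,x)\le1$ for all $x$.

**Assumption 2** (Capacity Assumption). The $j$th largest eigenvalue of $\Sigma$ is at most $j^{-b}$.

**Assumption 3** (Model Assumption). $f_\rho=\Sigma^{r-1/2}h_\rho$ for some $\|h_\rho\|\le1$.

For $b=1$, assumption 2 follows from assumption 1. The case $r=1$ places $f_\rho$ in the range of the integral operator, the most regular case in Feng et al. (2016). Let $\mathcal P$ be the class of distributions satisfying the assumptions. The minimax rate is $\lambda_m^{2r}$, where

$$\lambda_m=m^{-b/(2rb+1)}$$

(Caponnetto & De Vito, 2007; Steinwart, Hush, & Scovel, 2009). We therefore write the target error as $\lambda^{2r}$ with $\lambda\ge\lambda_m$, and define

$$s(\lambda,\beta)=\lambda^{-1/b}+\left(\frac{\lambda^{r-1}}{\beta}\right)^{2/(b+1)}.$$

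Constants $c,C,m_0$ depend only on $b$ and $r$. In theorem 2 and sections 3.1 to 3.4, they are absolute.

**Theorem 1.** *Let $m\ge m_0$ and $\lambda_m\le\lambda\le1/2$.*

*(a) For every kernel satisfying assumption 1 and every $\beta\ge1/(\lambda m)$, there is a uniformly $C\beta$-stable algorithm with the following property. For every $\rho\in\mathcal P$, with confidence $1-m^{-2}$, its output has error at most $C\lambda^{2r}$ and at most*

$$C\,s(\lambda,\beta)\log^3m$$

*support vectors.*

*(b) Let $\mathcal K$ be the linear kernel on the unit ball of $\mathbb R^D$, where $D\ge Cm\log m$. Suppose that for every $\rho\in\mathcal P$, with confidence $3/4$, a uniformly $\beta$-stable algorithm has error at most $\lambda^{2r}/8$ and at most $s$ support vectors. Then*

$$\beta\ge\frac1{2\lambda m}\qquad\text{and}\qquad s\ge c\,s(\lambda,\beta)(\log m)^{-(b-1)/(b+1)}.$$

At the minimax rate, the trade-off takes a simple form.

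**Corollary 1.** *Put $d_m=m^{1/(2rb+1)}$ and $\beta_m=1/(\lambda_mm)$. Consider algorithms with error $O(\lambda_m^{2r})$, in the worst case over kernels, and count support vectors up to logarithmic factors. The best stability has order $\beta_m$, and the least number of support vectors has order $d_m$. For $\beta_m\le\beta\le\sqrt{\beta_m}$, the least number $s$ compatible with stability $O(\beta)$ satisfies*

$$\beta^2\,(s/d_m)^{b+1}\asymp\beta_m.$$

Here are three instances.

| $(r,b)$ | Error | Best stability | Fewest support vectors | Fewest at best stability |
|---|---|---|---|---|
| $(1/2,1)$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{1/2}$ | $m^{3/4}$ |
| $(1/2,2)$ | $m^{-2/3}$ | $m^{-1/3}$ | $m^{1/3}$ | $m^{4/9}$ |
| $(1,2)$ | $m^{-4/5}$ | $m^{-3/5}$ | $m^{1/5}$ | $m^{2/5}$ |

Part (a) follows from a compression theorem that involves neither a distribution nor a loss function.

**Theorem 2.** *Let $\mathcal K(x,x)\le1$, $m\ge2$, $0<\mu\le\lambda\le1$, and $\beta\ge1/(\lambda m)$. Let $\mathbf z\mapsto g_{\mathbf z}$ be any measurable map into the unit ball of $\mathcal H$ with $\|g_{\mathbf z}-g_{\mathbf z'}\|\le\beta$ for neighbors. Put $G_{\mathbf z}=\|(\Sigma_{\mathbf x}+\lambda)^{-1/2}g_{\mathbf z}\|$.*

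*There is an algorithm with $\|f_{\mathbf z,\omega}-f_{\mathbf z',\omega}\|\le C\beta$ for all seeds and all neighbors such that, for every $\mathbf z$, with probability at least $1-m^{-3}$,*

$$\|f_{\mathbf z,\omega}-g_{\mathbf z}\|_{\Sigma_{\mathbf x}+\lambda}\le C\lambda G_{\mathbf z}$$

*and the number of support vectors is at most*

$$C\log^2(m/\mu)\left(1+\mathcal N_{\mathbf x}(\mu)+\frac{\mu G_{\mathbf z}^2}{\beta^2}\right).$$

Some remarks delimit these statements:

- The upper and lower bounds match up to constants in error and stability. The logarithmic gap affects only the number of support vectors.
- Stability holds without exception, while accuracy and sparseness hold with high confidence. We make no lower bound claim for the weaker notion in which the change is averaged over seeds.
- The algorithm of theorem 1(a) agrees, with the stated confidence, with an explicit polynomial-time procedure. On the remaining event it is defined by extension, and we claim neither efficiency nor sparseness there. Section 3.5 gives a fully explicit algorithm for $b=1$.

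## 3 Stable Compression Analysis

We first record the properties of the instrumental estimator.

**Lemma 1.** *The estimator in equation 2.1 satisfies $\|g_{\mathbf z}-g_{\mathbf z'}\|\le4/(\lambda m)$ for neighbors. Let $\rho\in\mathcal P$, $m\ge m_0$, $\lambda_m\le\lambda\le1/2$, and $\mu>0$. With confidence $1-4m^{-3}$,*

$$\Sigma+\lambda\preceq2(\Sigma_{\mathbf x}+\lambda),\qquad \|g_{\mathbf z}-f_\rho\|_{\Sigma_{\mathbf x}+\lambda}\le C\lambda^r,$$

$$G_{\mathbf z}\le C\lambda^{r-1},\qquad \mathcal N_{\mathbf x}(\mu)\le C(\mu^{-1/b}+\log m).$$

**3.1 Decomposing an Expansion into a Sparse Part and a Remainder.** Fix $n\ge\max\{m,4\}$. Put $\ell=\log n$, $L=\lceil4\log_2n\rceil$, and $\Lambda=C_0\ell$, where $C_0$ is a sufficiently large absolute constant.

Let $U:\mathbb R^m\to\mathcal H$ have columns $u_i$ of norm at most $n$, so that $\|U\|\le n^{3/2}$. We will sparsify $UU^*\psi$ for $\psi\in\mathcal H$. Write

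$$|\psi|_U^2=\|U^*\psi\|^2+\|\psi\|^2.$$

Let $P$ be the orthogonal projection of $\mathbb R^m\oplus\mathcal H$ onto the graph $\{(U^*\psi,\psi):\psi\in\mathcal H\}$. With $\mathbf e_i$ the coordinate vectors, set

$$w_i=P(\mathbf e_i,0),\qquad \tau_i=\|w_i\|^2=\langle u_i,(1+UU^*)^{-1}u_i\rangle,$$

$$\theta_i=\Lambda\tau_i+1/m,\qquad d(U)=\sum_i\tau_i.$$

The $\tau_i$ are the ridge leverage scores. We have $\sum_iw_i\otimes w_i\preceq1$, and $\langle w_i,v\rangle=a_i$ for every point $v=(a,\psi)$ of the graph.

Let $\Phi$ be the standard normal distribution function. For $a,\omega\in\mathbb R$ and $\theta\ge1/m$, define

$$p=\max\{\theta,a^2\},\qquad \bar p=\min\{p,1\},\qquad h=(1-\Phi(\omega)/\bar p)_+,$$

$$\zeta(p,\omega)=\bar p-2h,\qquad \xi(a,\theta,\omega)=\frac ap\,\zeta(p,\omega),\qquad I=\mathbf 1\{\Phi(\omega)<p\}.$$

Then $a-\xi$ is a continuous unbiased rounding of $a$ that vanishes when $I=0$.

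**Lemma 2.** *With expectations over a standard normal $\omega$, the following hold.*

*(i) $\mathbb E\zeta=0$, $|\zeta|\le2$, $\mathbb E\zeta^2\le2p$, $\mathbb E\xi^2\le2a^2/p\le2$, and $\mathbb EI\le p$. The function $h$ is $C\sqrt\ell$-Lipschitz in $\omega$.*

*(ii) For two arguments $(a,\theta,\omega)$ and $(a',\theta,\omega')$, we have $|\xi-\xi'|\le|a-a'|+\chi+\chi'$, where*

$$\chi=CI\left(|a-a'|/p+\sqrt{\ell/p}\,|\omega-\omega'|\right)$$

*and $\chi'$ is the same expression with $I',p'$ in place of $I,p$.*

*(iii) $\mathbb E\big(\xi(a,\theta,\omega)-\xi(a',\theta',\omega)\big)^2\le C(|a-a'|^2+|\theta-\theta'|)/\theta$.*

The seed is an array $\omega=(\omega_{ji})_{0\le j<L,\,1\le i\le m}$ of independent standard normal variables. Starting from $v_0=(U^*\psi,\psi)$, define points $v_j=(a_j,\psi_j)$ of the graph by

$$\xi_{ji}=\xi(a_{ji},\theta_i,\omega_{ji}),\qquad v_{j+1}=\sum_i\xi_{ji}w_i.$$

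Since $(1+UU^*)\psi_{j+1}=U\xi_j$, we have $U\xi_j=Ua_{j+1}+\psi_{j+1}$. Summing over $j$ gives

$$UU^*\psi=U\alpha+\mathcal R_U(\psi,\omega),\qquad \alpha=\sum_{j<L}(a_j-\xi_j),\qquad \mathcal R_U=\sum_{j=1}^L\psi_j+Ua_L.\tag{3.1}$$

The scheme combines leverage score sampling (Spielman & Srivastava, 2011; Alaoui & Mahoney, 2015) with Maurey's random rounding (Pisier, 1981). Correcting the error with fresh randomness follows the golfing scheme of Gross (2011).

**3.2 Bounding the Remainder on Good Runs.** Write $p_{ji},I_{ji}$ for the quantities belonging to $\xi_{ji}$. We call the run $(U,\psi,\omega)$ *good* if the following hold for all $0\le j<L$:

- (G1) $\sum_iI_{ji}\,p_{ji}^{-1}\,w_i\otimes w_i\preceq2$.
- (G2) The operator $B_j=\sum_i\theta_i^{-1}\zeta(\theta_i,\omega_{ji})\,w_i\otimes w_i$ has norm at most $1/2$.
- (G3) $|a_{j+1,i}|\le2^{-j-1}\sqrt{\theta_i}$ for all $i$.
- (G4) $\sum_iI_{ji}\le2\sum_ip_{ji}+\Lambda$.

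**Proposition 1.** *For every $(U,\psi)$, the run is good with probability at least $1-n^{-4}$. On a good run,*

$$|\operatorname{supp}\alpha|\le2|\psi|_U^2+C\ell^2(1+d(U)),\qquad |\mathcal R_U|_U\le C|\psi|_U,\qquad \|Ua_L\|\le C.$$

*For any two good runs with the same $U$,*

$$\|\mathcal R_U(\psi,\omega)-\mathcal R_U(\psi',\omega')\|^2\le C\big(|\psi-\psi'|_U^2+\ell\|\omega-\omega'\|_2^2\big).\tag{3.2}$$

**3.3 Bounding the Effect of Deleted Observations.** For $T\subset\{1,\dots,m\}$, let $U_T$ be $U$ with the columns in $T$ set to zero.

**Proposition 2.** *Let $\psi_j$ and $\psi_j'$ come from the runs $(U,\psi,\omega)$ and $(U_T,\psi,\omega)$. Then*

$$\mathbb E\Big\|\sum_{j=1}^L(\psi_j-\psi_j')\Big\|^2\le C\ell|T|.$$

**3.4 From Good Runs to All Samples.** Kirszbraun's (1934) theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We use it twice. The first extension turns proposition 2 into a tail bound strong enough for all $T$ at once. The second produces stability.

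**Proposition 3.** *There is a Borel map $\overline{\mathcal R}(U,\psi,\omega)$ such that*

$$\|\overline{\mathcal R}(U,\psi,\omega)-\overline{\mathcal R}(U',\psi',\omega)\|\le C(\ell+|\psi-\psi'|_U)\tag{3.3}$$

*whenever $U,U'$ differ in at most one column. For every $U$ and every $\|\psi\|\le n$, with probability at least $1-n^{-3}$, the run is good and $\overline{\mathcal R}(U,\psi,\omega)=\mathcal R_U(\psi,\omega)$.*

**Proof.** To ensure measurability, we first restrict the columns to a countable dense subset $\mathcal Q\ni0$ of the ball of radius $n$.

*Step 1: all deletions at once.* For each $U$, extend $\mathcal R_U$ from its good runs to a map $F_U$ that satisfies equation 3.2 for all $(\psi,\omega)$. Call $(U,\psi,\omega)$ *regular* if

$$\|F_U(\psi,\omega)-F_{U_T}(\psi,\omega)\|\le C_1\ell\sqrt{|T|}\quad\text{for every }T.\tag{3.4}$$

Fix $U,\psi$ and a set $T$ of size $k\ge1$. By propositions 1 and 2 and Markov's inequality, the left side has median at most $C\sqrt{\ell k}$. It is also $C\sqrt\ell$-Lipschitz in $\omega$. An $A$-Lipschitz function of a standard gaussian vector exceeds its median by $t$ with probability at most $\exp(-t^2/(2A^2))$. For large $C_1$, inequality 3.4 therefore fails for this $T$ with probability at most $n^{-5k}$. Hence regularity fails with probability at most $\sum_{k\ge1}m^kn^{-5k}\le2n^{-4}$.

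*Step 2: a Hilbert space metric.* The kernel $\ell^2\mathbf 1\{u=u'\}\exp(-(a-a')^2/\ell^2)$ on $\mathcal Q\times\mathbb R$ is positive semidefinite. Its feature map $\Psi$ satisfies

$$\delta\le\|\Psi(u,a)-\Psi(u',a')\|^2\le2\delta,\qquad \delta=\begin{cases}\ell^2,&u\ne u',\\ \min\{\ell^2,(a-a')^2\},&u=u'.\end{cases}$$

Define

$$J(U,\psi,\omega)=\Big(\big(\Psi(u_i,\langle u_i,\psi\rangle)\big)_{i\le m},\ \psi,\ \sqrt\ell\,\omega\Big).$$

Given two regular triples, let $T$ consist of those $i$ for which $u_i\ne u_i'$ or $|\langle u_i,\psi-\psi'\rangle|>\ell$. Then $U_T=U'_T$. Apply inequality 3.4 to both triples and equation 3.2 to $F_{U_T}$. This gives

$$\begin{aligned}\|F_U(\psi,\omega)-F_{U'}(\psi',\omega')\|^2&\le C\big(\ell^2|T|+|\psi-\psi'|_{U_T}^2+\ell\|\omega-\omega'\|_2^2\big)\\&\le C\|J(U,\psi,\omega)-J(U',\psi',\omega')\|^2.\end{aligned}$$

Kirszbraun's theorem now provides a globally $C$-Lipschitz map $\bar F$ with $\bar F(J(U,\psi,\omega))=F_U(\psi,\omega)$ on regular triples. By the upper bound for $\Psi$, the map $\bar F\circ J$ satisfies inequality 3.3. It is Borel because it is continuous in $(\psi,\omega)$ for each of countably many $U$.

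*Step 3: arbitrary columns.* Since $\theta_i\ge1/m$, each of the finitely many steps defining $\mathcal R_U$ is Lipschitz on bounded sets, uniformly in $\omega$. Thus $\mathcal R_U(\psi,\omega)$ is Lipschitz in $U$, uniformly in $\omega$ and $\|\psi\|\le n$. Round each column to $\mathcal Q$ by a fixed Borel rule. Take the rule so fine that the rounded matrix $\tilde U$ satisfies $\|\tilde U-U\|\le1$, and $\|\mathcal R_{\tilde U}-\mathcal R_U\|\le1$ whenever $\|\psi\|\le n$. With $\Pi$ the projection onto the unit ball, set

$$R_0=\bar F(J(\tilde U,\psi,\omega)),\qquad \overline{\mathcal R}=R_0+\Pi\big(\mathcal R_U(\psi,\omega)-R_0\big).$$

Inequality 3.3 persists because $|\cdot|_{\tilde U}\le2|\cdot|_U$ and the correction has norm at most 1. If $(\tilde U,\psi,\omega)$ is good and regular, then $R_0=\mathcal R_{\tilde U}$ and hence $\overline{\mathcal R}=\mathcal R_U$. Requiring also that $(U,\psi,\omega)$ be good gives a total failure probability of at most $4n^{-4}\le n^{-3}$. ∎

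Theorem 2 follows by rescaling, as shown in section A.5.

**3.5 An Optimal Elastic Net: A By-Product.** When $b=1$, a convex program suffices. With $g_{\mathbf z}$ from equation 2.1, put

$$\varphi_{\mathbf z}=(\Sigma_{\mathbf x}+\lambda)^{-1}g_{\mathbf z},\qquad c_i=\varphi_{\mathbf z}(x_i)/m,\qquad t_i=\lambda^r\big(2-\min\{1,E_i/\log m\}\big),$$

where the seed consists of independent standard exponential variables $E_i$. Solve

$$\min_{\|\alpha\|_\infty\le2\beta}\ \frac12\Big\|\sum_i(\alpha_i-c_i)\mathcal K_{x_i}\Big\|^2+\sum_it_i|\alpha_i|+\frac12\|\alpha\|_2^2.\tag{3.5}$$

The output is $\sum_i\alpha_i\mathcal K_{x_i}$, projected onto a centered ball of sufficiently large constant radius. Sparse fitting in the kernel norm appears in Girosi (1998), and random $\ell^1$ weights appear in Meinshausen and Bühlmann (2010).

**Theorem 3.** *Let $b=1$, with $m,\lambda,\beta$ as in theorem 1(a). This algorithm is uniformly $C\beta$-stable. For every $\rho\in\mathcal P$, with confidence $1-m^{-2}$ over the sample, its error is at most $C\lambda^{2r}$ and the number of support vectors, averaged over the seed, is at most*

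$$C\big(\lambda^{r-1}/\beta+\lambda^{-1}\log m\big).$$

For $r=1/2$ and $\lambda=\beta=m^{-1/2}$, this is $O(m^{3/4})$. By Markov's inequality and theorem 1(b), the order $m^{3/4}$ is exact at confidence $3/4$, with no logarithmic gap.

## 4 Lower Bounds for Sparse and Stable Algorithms

A stable output correlates only weakly with the random part of each observation. A sparse expansion must correlate strongly with some of them. Comparisons of this kind underlie tracing arguments in differential privacy (Dwork, Smith, Steinke, Ullman, & Vadhan, 2015).

**Proof of Theorem 1(b).** Identify $\mathcal H$ with $\mathbb R^D$. Taking $y=\pm1$ in definition 1 shows that outputs on neighbors differ by at most $\beta/2$ at every point of the unit ball, and hence in norm. We may assume that $s\le m$ is an integer. We use three constructions.

*Accuracy limits stability.* Put $a=\lambda^{r-1/2}$. With probability $\lambda$, let $x=\mathbf e_1$ and let $y\in\{-1,1\}$ have mean $\pm a$. Otherwise let $(x,y)=(0,0)$. Both distributions belong to $\mathcal P$.

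As in Chakraborty et al. (2026), couple the two samples, here so that they differ in $m\lambda a$ positions on average, and use a common seed. With positive probability, both outputs are accurate and the samples differ in at most $4m\lambda a$ positions. Accuracy forces the predictions at $\mathbf e_1$ to differ by at least $a$. Thus $a\le2m\lambda a\beta$, which is the first assertion.

*Accuracy limits sparseness.* Put $d=\lfloor\lambda^{-1/b}\rfloor$. Give mass $\lambda$ to each of $\mathbf e_1,\dots,\mathbf e_d$ and the remaining mass to $0$. Let $y=f_\rho(x)$, with $h_\rho=d^{-1/2}\sum_{j\le d}\mathbf e_j$. This distribution belongs to $\mathcal P$. An output with $s$ support vectors has at most $s$ nonzero coordinates, so its error is at least $(1-s/d)\lambda^{2r}$. Hence

$$s\ge7d/8\ge c\lambda^{-1/b}.\tag{4.1}$$

*Stability limits sparseness.* Let $M=\lceil C_2s\log m\rceil$, with $C_2$ a large absolute constant, and let $\eta^2=M(M+1)^{-b}/2$. Take

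$$x=(\sqrt\lambda,\ \eta\nu),\qquad y=\lambda^r,$$

where $\nu$ is uniform on $\{\pm M^{-1/2}\}^M$ and any further coordinates are zero. Then $\|x\|\le1$. The nonzero eigenvalues of $\Sigma$ are $\lambda$ and $M$ copies of $(M+1)^{-b}/2$, and $f_\rho=\Sigma^{r-1/2}\mathbf e_1$. Thus $\rho\in\mathcal P$.

Let $W\in\mathbb R^M$ be the second block of the output. Let $W_i$ be that block when observation $i$ is replaced by $(0,0)$. Then $\|W-W_i\|\le\beta$, and $W_i$ is independent of $\nu_i$. By Hoeffding's inequality, with probability at least $1-2m\exp(-M/(32s))$, we have $|\langle W_i,\nu_i\rangle|\le\|W_i\|/(4\sqrt s)$ for all $i$. Consequently,

$$|\langle W,\nu_i\rangle|\le2\beta+\frac{\|W\|}{4\sqrt s}\quad\text{for all }i.\tag{4.2}$$

The restricted isometry theorem (Baraniuk, Davenport, DeVore, & Wakin, 2008) gives, with probability at least $1-2\exp(-cM)$,

$$\Big\|\sum_i\alpha_i\nu_i\Big\|\ge\frac{\|\alpha\|_2}2\ge\frac{\|\alpha\|_1}{2\sqrt s}\quad\text{for every $s$-sparse }\alpha.\tag{4.3}$$

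With positive probability, both inequalities hold and the output is an accurate expansion $\sum_i\alpha_ix_i$ with $\alpha$ being $s$-sparse. Its error is at least $(\lambda\sum_i\alpha_i-\lambda^r)^2$, so $\|\alpha\|_1\ge\lambda^{r-1}/2$. Since $W=\eta\sum_i\alpha_i\nu_i$, inequalities 4.2 and 4.3 give

$$\|W\|^2=\eta\sum_i\alpha_i\langle W,\nu_i\rangle\le2\sqrt s\,\|W\|\left(2\beta+\frac{\|W\|}{4\sqrt s}\right).$$

Thus $\|W\|\le8\sqrt s\,\beta$. Inequality 4.3 also gives $\|W\|\ge\eta\lambda^{r-1}/(4\sqrt s)$. It follows that

$$\beta s\ge\eta\lambda^{r-1}/32\ge c\lambda^{r-1}(s\log m)^{(1-b)/2}.$$

Solving for $s$ and combining with inequality 4.1 finishes the proof. ∎

## 5 Interplay among Sparseness, Stability, and Generalization

**5.1 Sparseness Costs Stability.** Theorem 1(b) covers the kernelized Lasso, KENReg, and every Nyström rule that selects centers from the sample. A rate-optimal method with about $d_m$ centers has worst-case stability no better than $\sqrt{\beta_m}$, up to logarithms. This is polynomially larger than $m^{-1/2}$. At the other end, stability of order $\beta_m$ requires about $(md_m)^{1/(b+1)}$ centers. For $r=1$, this number is $d_m^2$ for every $b$.

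**5.2 Fast Spectral Decay Removes the Cost.** In theorem 2, we always have $G_{\mathbf z}^2\le1/\lambda$, so the choice $\mu=\lambda/m^2$ gives $\mu G_{\mathbf z}^2/\beta^2\le1$. Suppose that $\lambda\ge1/m$ and that $\mathcal N_{\mathbf x}(\mu)$ grows only like a power of $\log(1/\mu)$. Then polylogarithmically many support vectors suffice at every level $\beta\ge1/(\lambda m)$.

## 6 Conclusion

This letter quantified how far a kernel machine can be sparse, stable, and accurate at once:

- Error $\lambda^{2r}$ requires stability no smaller than order $1/(\lambda m)$. Above this threshold, $s(\lambda,\beta)$ support vectors are necessary and sufficient, up to logarithms.
- Compression can preserve worst-case stability for any kernel machine that is stable in the kernel norm.
- Without a capacity assumption, an explicit elastic net attains the trade-off.

We have not treated indefinite kernels or determined the trade-off for each individual kernel. We also leave open whether, for $b>1$, an efficient or a deterministic algorithm attains the upper bound.

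## Appendix: Technical Proofs

We use Bernstein's inequality in the following form (Tropp, 2012). Let $X_i$ be independent, centered, self-adjoint matrices of order $k$, with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le2k\exp\left(-\frac{t^2}{2\sigma^2+2Bt/3}\right).\tag{A.1}$$

**A.1 Proof of Lemma 1.** The loss is 4-Lipschitz on the unit ball. Adding the strong convexity inequalities for two neighbors gives $2\lambda\|g_{\mathbf z}-g_{\mathbf z'}\|^2\le8\|g_{\mathbf z}-g_{\mathbf z'}\|/m$, which proves stability.

It is known that $\Sigma+\lambda\preceq2(\Sigma_{\mathbf x}+\lambda)$ with confidence $1-m^{-3}$ whenever $\mathcal K(x,x)\le1$ and $\lambda\ge C(\log m)/m$. This is the operator Bernstein bound used by Rudi et al. (2015), and it is trivial when $\lambda>\|\Sigma\|$. The condition on $\lambda$ holds for $m\ge m_0$.

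With $u_i=\mathcal K_{x_i}/\sqrt{\mu m}$, we have $Z:=\mathcal N_{\mathbf x}(\mu)=d(U)$. By the Sherman-Morrison formula, setting column $i$ to zero lowers $Z$ by an amount in $[0,\tau_i]$. Since $\tau_i\le1$ and $\sum_i\tau_i=Z$, the variable $Z$ is self-bounding. Therefore

$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\big(-t^2/(2\mathbb EZ+2t/3)\big)$$

(Boucheron, Lugosi, & Massart, 2013, theorem 6.12). Concavity gives $\mathbb EZ\le\operatorname{tr}\Sigma(\Sigma+\mu)^{-1}\le C\mu^{-1/b}$, where for $b=1$ we use $\operatorname{tr}\Sigma\le1$. This proves the bound on $\mathcal N_{\mathbf x}(\mu)$, and likewise on $\mathcal N_{\mathbf x}(\lambda)$, each with confidence $1-m^{-3}$.

The function $g_{\mathbf z}$ is the projection of the unconstrained ridge estimator onto the unit ball in the norm $\|\cdot\|_{\Sigma_{\mathbf x}+\lambda}$. That ball contains $f_\rho$. With $\varepsilon_i=y_i-f_\rho(x_i)$, we get

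$$\|g_{\mathbf z}-f_\rho\|_{\Sigma_{\mathbf x}+\lambda}\le\|A\varepsilon\|+\lambda\|(\Sigma_{\mathbf x}+\lambda)^{-1/2}f_\rho\|,\qquad A\varepsilon=(\Sigma_{\mathbf x}+\lambda)^{-1/2}\frac1m\sum_i\varepsilon_i\mathcal K_{x_i}.$$

The second term is at most $\sqrt2\lambda^r$ by assumption 3. Given the inputs, the $\varepsilon_i$ are independent, centered, and 1-subgaussian. Hence $\|A\varepsilon\|^2\le2\|A\|_{\rm HS}^2+3t\|A\|^2$ with confidence $1-\exp(-t)$ (Hsu, Kakade, & Zhang, 2012). Here $\|A\|_{\rm HS}^2=\mathcal N_{\mathbf x}(\lambda)/m$ and $\|A\|^2\le1/m$. Taking $t=3\log m$ gives $\|A\varepsilon\|^2\le C(\lambda^{-1/b}+\log m)/m\le C\lambda^{2r}$. Finally,

$$G_{\mathbf z}\le\lambda^{-1}\|g_{\mathbf z}-f_\rho\|_{\Sigma_{\mathbf x}+\lambda}+\|(\Sigma_{\mathbf x}+\lambda)^{-1/2}f_\rho\|\le C\lambda^{r-1}.\qquad∎$$

**A.2 Proof of Lemma 2.** (i) Since $\Phi(\omega)$ is uniform, $\mathbb Eh=\bar p/2$ and $\mathbb Eh^2=\bar p/3$. The moment bounds follow. The Mills ratio bound gives $\Phi'\le C\Phi\sqrt{1+\log(1/\Phi)}$, and the right side increases with $\Phi$. On $\{\Phi<\bar p\}$, we therefore have $|\partial_\omega h|\le C\sqrt{1+\log m}\le C\sqrt\ell$.

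(ii) Write $\xi=a/\max\{p,1\}-2qh$, where $q=a/p$. The first term is 1-Lipschitz in $a$. For the second, assume by symmetry that $h\ge h'$. We may assume $h>0$, so that $I=1$. Since $\sqrt p$ is 1-Lipschitz in $a$,

$$|h-h'|\le C\sqrt\ell\,|\omega-\omega'|+\frac{|p-p'|}{\max\{p,p'\}}\le C\sqrt\ell\,|\omega-\omega'|+\frac{2|a-a'|}{\sqrt p}.$$

Also $|q|\le p^{-1/2}$ and $|q-q'|\le3|a-a'|/\min\{p,p'\}$. For $p\le p'$, the latter follows from $q-q'=(a-a')/p'+a(p'-p)/(pp')$, and the other case is symmetric. Now use

$$|qh-q'h'|\le|q|\,|h-h'|+|q-q'|\,h',$$

noting that the last term vanishes unless $I=I'=1$.

(iii) Regard $a$ and $p\ge a^2$ as separate variables, and take norms in $L^2$ over $\omega$. We have $\|\zeta\|\le2\sqrt p$. For $p<1$, we have $\partial_p\zeta=1-2\Phi(\omega)I/p^2$, and for $p>1$ this derivative vanishes. So $\|\partial_p\zeta\|\le2/\sqrt p$. It follows that $\|\partial_a\xi\|\le2/\sqrt p$ and $\|\partial_p\xi\|\le4/p$.

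Move first $a$ to $a'$ and then $\theta$ to $\theta'$, keeping $p=\max\{\theta,a^2\}$. Integrating these bounds, and using $\|\xi\|\le2$ for the second move, gives

$$\|\xi-\xi'\|\le10|a-a'|/\sqrt\theta+4\min\{1,|\log(\theta'/\theta)|\}.$$

Square this and use $\min\{1,\log^2t\}\le2|t-1|$. ∎

**A.3 Proof of Proposition 1.** Condition on the rounds before $j$. Then the $p_{ji}\ge\Lambda\tau_i$ are fixed.

For (G1) and (G2), apply inequality A.1 to the centered sums on the span of the $w_i$, with $B,\sigma^2\le2/\Lambda$. The mean in (G1) is at most the identity, and the mean in (G2) is zero. Condition (G4) follows from the scalar case.

For (G3), suppose that $|a_{jk}|\le2^{-j}\sqrt{p_{jk}}$ for all $k$. This is automatic for $j=0$, and otherwise follows from (G3) in the preceding round. The terms of $a_{j+1,i}=\sum_k\langle w_i,w_k\rangle\xi_{jk}$ are independent, centered, and bounded by $2^{1-j}\sqrt{\tau_i/\Lambda}$. Their variances sum to at most $2\cdot4^{-j}\tau_i$. Apply inequality A.1 with $t=2^{-j-1}\sqrt{\Lambda\tau_i}$.

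The total failure probability is at most $CLm\exp(-c\Lambda)\le n^{-4}$.

Now consider a good run. By (G3), for $j\ge1$ we have $p_{ji}=\theta_i$ and $v_{j+1}=B_jv_j$. Summing (G4) gives the support bound. Condition (G3) also gives $\|Ua_L\|\le n^{3/2}2^{-L}\sqrt{\Lambda m+1}\le C$. By (G1), for all scalars $t_i$ and vectors $v$,

$$\Big\|\sum_iI_{ji}t_iw_i\Big\|^2\le2\sum_iI_{ji}p_{ji}t_i^2,\qquad \sum_i\frac{I_{ji}}{p_{ji}}\langle w_i,v\rangle^2\le2\|v\|^2.\tag{A.2}$$

Writing $\xi=a\bar p/p-2ah/p$, we obtain $\|v_1\|\le5\|v_0\|$. Then (G2) gives $\|v_j\|\le10\cdot2^{-j}\|v_0\|$. Since $|Ua_L|_U\le2n^3\|v_L\|$ and $2^{-L}\le n^{-4}$, it follows that $|\mathcal R_U|_U\le C|\psi|_U$.

Finally, let $\Delta$ denote differences between two good runs. Split each $\Delta\xi_{0i}$ into three numbers bounded by the three terms in lemma 2(ii). Inequalities A.2, applied to each run, give

$$\|\Delta v_1\|\le C\big(\|\Delta v_0\|+\sqrt\ell\,\|\Delta\omega_0\|_2\big).$$

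For $j\ge1$, we have $\Delta v_{j+1}=B_j\Delta v_j+(B_j-B_j')v_j'$. By lemma 2(i) and (G3), the coefficient of $w_i$ in the last term has absolute value at most

$$C2^{-j}\sqrt{\ell/\theta_i}\,|\Delta\omega_{ji}|\,(I_{ji}+I_{ji}').$$

Inequalities A.2 yield $\|\Delta v_{j+1}\|\le\frac12\|\Delta v_j\|+C2^{-j}\sqrt\ell\,\|\Delta\omega_j\|_2$. Hence

$$\|\Delta v_j\|\le Cj2^{-j}\big(\|\Delta v_0\|+\sqrt\ell\,\|\Delta\omega\|_2\big).$$

Summing over $j$ and using $\|U\|L2^{-L}\le C$ proves equation 3.2. ∎

**A.4 Proof of Proposition 2.** Put $k=|T|$, and let primes refer to $U_T$. Both graphs have codimension $k$ in the space $\{(a,\psi):a_i=\langle u_i,\psi\rangle\text{ for }i\notin T\}$. Thus $P-P'$ is a difference of two orthogonal projections of rank $k$. Its squared Hilbert-Schmidt norm and its trace norm are at most $2k$, so

$$\sum_i\|w_i-w_i'\|^2\le2k,\qquad \sum_i|\tau_i-\tau_i'|\le2k.$$

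Given the earlier rounds, the vectors $\xi_{ji}w_i-\xi_{ji}'w_i'$ are independent and centered. For $i\in T$, we have $w_i'=0$, and the conditional second moment is at most 2. For $i\notin T$, lemma 2 bounds it by

$$2\tau_i\,\mathbb E(\xi_{ji}-\xi_{ji}')^2+4\|w_i-w_i'\|^2\le\frac C\Lambda(a_{ji}-a_{ji}')^2+C|\tau_i-\tau_i'|+4\|w_i-w_i'\|^2.$$

This $C$ does not depend on $C_0$. For large $C_0$, we therefore have

$$\mathbb E\|v_{j+1}-v_{j+1}'\|^2\le\frac12\,\mathbb E\sum_{i\notin T}(a_{ji}-a_{ji}')^2+Ck.$$

The sum vanishes for $j=0$ and is at most $\|v_j-v_j'\|^2$ afterward. By induction, $\mathbb E\|v_j-v_j'\|^2\le2Ck$ for all $j\ge1$. These vectors are martingale differences, so their second moments add. Since $L\le C\ell$, the claim follows. ∎

**A.5 Proofs of Theorem 2, Theorem 1(a), and Corollary 1.**

**Proof of Theorem 2.** Take $n=m^2/\mu$ and $\gamma=\beta/\ell$, and put

$$\varphi_{\mathbf z}=(\Sigma_{\mathbf x}+\lambda)^{-1}g_{\mathbf z},\qquad u_i=\mathcal K_{x_i}/\sqrt{\mu m},\qquad \psi=\mu\varphi_{\mathbf z}/\gamma.$$

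Then $\|u_i\|\le n$, $\|\psi\|\le\mu m\ell\le n$, and $\gamma UU^*\psi=\Sigma_{\mathbf x}\varphi_{\mathbf z}=g_{\mathbf z}-\lambda\varphi_{\mathbf z}$. Define

$$f_{\mathbf z,\omega}=g_{\mathbf z}-\lambda\varphi_{\mathbf z}-\gamma\overline{\mathcal R}(U,\psi,\omega).$$

For neighbors, $\|\Sigma_{\mathbf x}-\Sigma_{\mathbf x'}\|\le1/m$ and $\|\varphi_{\mathbf z'}\|\le1/\lambda$. Hence

$$\|(\Sigma_{\mathbf x}+\lambda)(\varphi_{\mathbf z}-\varphi_{\mathbf z'})\|\le\beta+\frac1{\lambda m}\le2\beta.\tag{A.3}$$

The left side dominates $\lambda\|\varphi_{\mathbf z}-\varphi_{\mathbf z'}\|$. Since $\mu\le\lambda$, it also dominates $\gamma|\psi-\psi'|_U=\sqrt\mu\,\|\varphi_{\mathbf z}-\varphi_{\mathbf z'}\|_{\Sigma_{\mathbf x}+\mu}$. Inequality 3.3 now gives $\|f_{\mathbf z,\omega}-f_{\mathbf z',\omega}\|\le C\beta$.

On the event of proposition 3, equation 3.1 gives $f_{\mathbf z,\omega}=\gamma U\alpha$. We have $d(U)=\mathcal N_{\mathbf x}(\mu)$ and $|\psi|_U^2\le\mu G_{\mathbf z}^2/\gamma^2$, so proposition 1 gives the support bound. For accuracy, note that $\|\lambda\varphi_{\mathbf z}\|_{\Sigma_{\mathbf x}+\lambda}=\lambda G_{\mathbf z}$ and

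$$\|\gamma\mathcal R_U\|_{\Sigma_{\mathbf x}+\lambda}^2\le\lambda\gamma^2|\mathcal R_U|_U^2\le C\lambda\mu G_{\mathbf z}^2\le C\lambda^2G_{\mathbf z}^2.\qquad∎$$

**Proof of Theorem 1(a).** Write $s_*=s(\lambda,\beta)$, and note that $\lambda^{-1/b}\le s_*\le2m$. Apply theorem 2 to equation 2.1, with $4\beta$ in place of $\beta$ and with $\mu=s_*^{-b}\le\lambda$. Then $\log(m/\mu)\le C\log m$.

The events of lemma 1 and theorem 2 hold together with confidence $1-5m^{-3}$. On these events,

$$\mathcal N_{\mathbf x}(\mu)\le C(s_*+\log m),\qquad \mu G_{\mathbf z}^2/\beta^2\le Cs_*,\qquad \|f_{\mathbf z,\omega}-f_\rho\|_{\Sigma+\lambda}\le C\lambda^r.$$

These bounds give the asserted sparseness and error. The last also gives $\|f_{\mathbf z,\omega}\|\le1+C\lambda^{r-1/2}\le C_3$.

Project every output onto the centered ball of radius $C_3$. This changes nothing on the above events and does not increase distances. The loss is Lipschitz on that ball, so the resulting algorithm is uniformly $C\beta$-stable. ∎

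**Proof of Corollary 1.** We have $\lambda_m^{-1/b}=d_m$ and $\lambda_m^{2r-2}=d_m^{b+1}\beta_m$. Thus

$$s(\lambda_m,\beta)=d_m\big\{1+(\beta_m/\beta^2)^{1/(b+1)}\big\}.$$

Apply part (a) with $\lambda=\lambda_m$, and part (b) with $\lambda$ a sufficiently large constant multiple of $\lambda_m$. ∎

**A.6 Proof of Theorem 3.** For least squares with a convex penalty, both the fitted vector and the residual are 1-Lipschitz functions of the target (Moreau, 1965).

*Stability.* Let two samples differ at index $i$. The coefficients other than $\alpha_i$ solve the same penalized problem for both samples, with target $\Sigma_{\mathbf x}\varphi_{\mathbf z}-\alpha_i\mathcal K_{x_i}$. This target changes by at most $C\beta$, by inequality A.3 (with $4\beta$ in place of $\beta$) and $|\alpha_i|\le2\beta$. So does the output. The final projection gives uniform stability.

*Accuracy.* Work on the event of lemma 1. The vector $\mathbf c=(c_i)$ satisfies $\|\mathbf c\|_\infty\le\beta$, $\|\mathbf c\|_1\le G_{\mathbf z}$, and $\|\mathbf c\|_2^2\le G_{\mathbf z}^2/m$. It is feasible in problem 3.5, with objective value $V\le C\lambda^{2r-1}$. For the residual $e=\sum_i(c_i-\alpha_i)\mathcal K_{x_i}$, we therefore have

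$$\|e\|^2\le2V,\qquad \|\alpha\|_1\le V\lambda^{-r}\le C\lambda^{r-1}.\tag{A.4}$$

Write $e_i=e(x_i)$. Optimality gives $\alpha_i=\operatorname{sign}(e_i)\min\{2\beta,(|e_i|-t_i)_+\}$. From $\|e\|^2=\sum_i(c_i-\alpha_i)e_i\ge0$, we obtain $\sum_i|\alpha_ie_i|\le\sum_i|c_ie_i|$.

Let $S=\{i:|e_i|>2t_i+4|c_i|\}$. On $S$, we have $|\alpha_i|\ge\min\{2\beta,|e_i|/2\}\ge2|c_i|$. Hence

$$\sum_{i\in S}|\alpha_ie_i|\le2\sum_{i\notin S}|c_ie_i|\le16V.$$

Since $|e_i|\le\|e\|\le C$ and $\max\{1,1/\beta\}\le\lambda m$, we also have $|e_i|\le C\lambda m|\alpha_i|$ on $S$. Treating $S$ and its complement separately gives

$$\frac1m\sum_ie_i^2\le C\big(\lambda V+\lambda^{2r}+G_{\mathbf z}^2/m^2\big)\le C\lambda^{2r}.$$

With inequalities A.4, this yields $\|e\|_{\Sigma_{\mathbf x}+\lambda}\le C\lambda^r$. Before projection, the output equals $g_{\mathbf z}-\lambda\varphi_{\mathbf z}-e$. By lemma 1, it is within $C\lambda^r$ of $f_\rho$ in $\|\cdot\|_{\Sigma+\lambda}$. In particular, the projection is inactive.

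*Sparseness.* Fix $i$ and all weights except $t_i$. Minimizing over the other coefficients leaves $Q(\alpha_i)+t_i|\alpha_i|$. Here $Q$ is convex and independent of $t_i$, and $Q'$ is 2-Lipschitz.

Put $q=|Q'(0)|$ and $\delta=\lambda^r/\log m$. If $\alpha_i\ne0$, then $t_i<q$. If $t_i\le q-\delta$, then $|\alpha_i|\ge\min\{2\beta,\delta/2\}$. For $\lambda^r\le u\le2\lambda^r$, we have $\mathbb P(t_i\le u)=\exp((u-2\lambda^r)/\delta)$. Therefore

$$\mathbb P(t_i<q)\le3\,\mathbb P(t_i\le q-\delta)+3/m.$$

Summing over $i$ and using inequalities A.4 gives

$$\mathbb E|\operatorname{supp}\alpha|\le3+\frac{3\,\mathbb E\|\alpha\|_1}{\min\{2\beta,\delta/2\}}\le C\big(\lambda^{r-1}/\beta+\lambda^{-1}\log m\big).\qquad∎$$

## References

Alaoui, A., & Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems, 28*.

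Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. In *Proceedings of COLT*.

Baraniuk, R., Davenport, M., DeVore, R., & Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation, 28*, 253–263.

Blocki, J., Blum, A., Datta, A., & Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. In *Proceedings of ITCS*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research, 2*, 499–526.

Caponnetto, A., & De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics, 7*, 331–368.

Chakraborty, A., Luo, Y., & Barber, R. F. (2026). *Stability and accuracy trade-offs in statistical estimation*. arXiv:2601.11701.

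Chen, Y., Jin, C., & Yu, B. (2018). *Stability and convergence trade-off of iterative optimization algorithms*. arXiv:1804.01619.

Cotter, A., Shalev-Shwartz, S., & Srebro, N. (2013). Learning optimally sparse support vector machines. In *Proceedings of ICML*.

Dwork, C., Smith, A., Steinke, T., Ullman, J., & Vadhan, S. (2015). Robust traceability from trace amounts. In *Proceedings of FOCS*.

Feng, Y., Lv, S.-G., Hang, H., & Suykens, J. A. K. (2016). Kernelized elastic net regularization: Generalization bounds, and sparse recovery. *Neural Computation, 28*, 525–562.

Girosi, F. (1998). An equivalence between sparse approximation and support vector machines. *Neural Computation, 10*, 1455–1480.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory, 57*, 1548–1566.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability, 17*(52).

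Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S., & Smith, A. (2013). Analyzing graphs with node differential privacy. In *Proceedings of TCC*.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae, 22*, 77–108.

Meinshausen, N., & Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society: Series B, 72*, 417–473.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France, 93*, 273–299.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Prabhu, M., Schwiegelshohn, C., & Shyam, S. (2026). *Fault tolerant coresets*. arXiv:2611.17574.

Rudi, A., Camoriano, R., & Rosasco, L. (2015). Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems, 28*.

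Spielman, D. A., & Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing, 40*, 1913–1926.

Steinwart, I., Hush, D., & Scovel, C. (2009). Optimal rates for regularized least squares regression. In *Proceedings of COLT*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics, 12*, 389–434.

Xu, H., Caramanis, C., & Mannor, S. (2012). Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 34*, 187–193.
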